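# Sharp Convergence Rates of a Smoothed Nonlinear Penalty Algorithm on Generic Families of Smooth Constrained Problems

Claude

*Autonomous unpublished manuscript*

**Abstract:** Yang, Binh, Thang and Hoa smoothed the $k$-th power penalty function and proved that limit points of its global minimizers are optimal. We determine the rate of this convergence on generic families of problems. Take any $C^\infty$ family of inequality constrained problems with $p$ parameters, and put $N=p+1$. After almost every perturbation from an explicit finite-dimensional space, the following holds for every feasible member with a coercive objective, with no constraint qualification. For $k>1/3$, smoothing parameter $\epsilon\le1$ and large penalty parameter $\rho$, the minimizers lie within
$$O\big(\max\{(\epsilon^2/\rho^3)^{1/(3kN-1)},\ \rho^{-1/(kN-1)}\}\big)$$
of the solution set, and the second term is absent if $kN\le1$. The exponents are independent of the numbers of variables and constraints, and they cannot be improved. For the same problems, one sufficiently late iterate with a nearly optimal penalty value suffices: warm-started descent then makes the whole sequence converge to a global solution.

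## 1. Introduction

We study the problem
$$(P)\qquad \min f(x)\quad\text{s.t.}\quad g_i(x)\le0,\ \ i\in I=\{1,\dots,m\},\quad x\in\mathbb R^n,$$
where $f$ and the $g_i$ are of class $C^\infty$. Except in Theorem 2, we assume that the feasible set $X_0$ is nonempty and that $f(x)\to+\infty$ as $\|x\|\to\infty$. Let $S$ be the solution set and $f^*$ the optimal value. Fix $k>0$ and $c<\min_{\mathbb R^n}f$, and write
$$\varphi=(f-c)^k,\qquad \varphi^*=(f^*-c)^k,\qquad g_i^+=\max\{g_i,0\},\qquad v=\max_i g_i^+ .$$

Zangwill's exact penalty [1] is the case $k=1$ of the nonlinear penalty function
$$F_\rho(x)=\varphi(x)+\rho\sum_{i\in I}g_i^+(x)^k \tag{1}$$
of Rubinov and Yang [2]. For $k\le1$ this function is generally nonsmooth, and many smoothings of such penalties have been proposed [3–6]. That of Yang, Binh, Thang and Hoa [7] can be written as
$$F_{\epsilon,\rho}=\varphi+\Pi_{\epsilon,\rho},\qquad \Pi_{\epsilon,\rho}(x)=\frac{\epsilon}{m}\sum_{i\in I}Q\Big(\frac{m\rho}{\epsilon}\,g_i^+(x)^k\Big), \tag{2}$$
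with
$$Q(s)=\tfrac29s^3\quad(0\le s\le1),\qquad Q(s)=s+\tfrac13e^{1-s}-\tfrac{10}{9}\quad(s\ge1). \tag{3}$$
They bound $F_\rho-F_{\epsilon,\rho}$ by $10\epsilon/9$. Their main result [7, Theorem 3] says that, as $\epsilon_j\to0$ and $\rho_j\to\infty$, global minimizers of $F_{\epsilon_j,\rho_j}$ stay bounded and have only optimal limit points. It gives no rate, and it needs a global minimization at every iteration.

More is known under additional hypotheses. Liu, Wang and Zhao [8] work with stationary points under a constraint qualification. Rates for penalty approximations follow from constraint qualifications or assumed Hölder error bounds [9,10]. For analytic data, lower-order penalties are exact for some unspecified power [11,12]. For polynomial data, explicit error bound exponents are available, but they are necessarily exponentially small in $n$ [13,14].

A single generic problem is nondegenerate [15]. In a family of problems, however, degenerate members cannot in general be perturbed away. Jongen, Jonker and Twilt [16] classified those that occur with one parameter. Hamada, Hayano and Teramoto [17] classified the constraint systems that occur with up to four.

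We treat any number $p$ of parameters, without a classification. Theorem 1 bounds the error of approximate stationary points of (2) in terms of an integer $N$, the order of the problem. Theorem 2 shows that every member of a generic $p$-parameter family has order at most $p+1$. Theorem 3 gives the resulting rates for global minimizers and for warm-started descent, and allows a fixed penalty parameter when $k\le1/(p+1)$. Both the rate for global minimizers and this threshold are sharp. Compared with [7], we require $C^\infty$ data and exclude problems of infinite order. Example 2 shows that some exclusion is necessary.

Several ideas are borrowed. Lemma 2 extends the Bochnak–Łojasiewicz inequality [18] to nonnegative combinations of constraints. The condition in Lemma 3 is a variant of Kuo's [19] in which the value of the objective is omitted. The principle that generic higher-order terms restore such a condition goes back to Thom [20] and to Bochnak and Kuo [21]. Our descent condition is of the type used in [22].

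Section 2 contains the error estimates and the genericity theorem. Section 3 treats the algorithm, Section 4 gives the lower bounds, and Section 5 concludes.

## 2. Smoothing Nonlinear Penalty Functions

In (2) we allow any convex $C^1$ function $Q$ on $[0,\infty)$ such that
$$a_Q\min\{s,s^\theta\}\le Q(s)\le\min\{s,s^\theta\} \tag{4}$$
for some $a_Q>0$ and $\theta>\max\{1,1/k\}$.

The function (3) is convex and satisfies $Q'(s)\le\min\{1,2s^2/3\}$. It therefore satisfies (4) with $\theta=3$ and $a_Q=2/9$, and is admissible for $k>1/3$. For arbitrary $k>0$ one may use $Q(s)=(1+s^\theta)^{1/\theta}-1$. Put
$$E_{\epsilon,\rho}(u)=\min\{\rho u^k,\ \rho^\theta\epsilon^{1-\theta}u^{\theta k}\},\qquad u\ge0 .$$

**Lemma 1.** *For all $\epsilon,\rho>0$ the following hold.*

(i) *$F_{\epsilon,\rho}$ is $C^1$, and $\nabla F_{\epsilon,\rho}(x)=\mu_0\nabla f(x)+\sum_i\mu_i\nabla g_i(x)$. Here $\mu_0=k(f(x)-c)^{k-1}$, $\mu_i\ge0$, and $\mu_i=0$ unless $g_i(x)>0$.*

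(ii) *$k\,\Pi_{\epsilon,\rho}(x)\le\sum_i\mu_ig_i(x)$.*

(iii) *$a_QE_{\epsilon,\rho}(v)\le\Pi_{\epsilon,\rho}\le m^\theta E_{\epsilon,\rho}(v)$, and $F_{\epsilon,\rho}\le F_\rho$.*

**Proof.** By convexity, $0\le Q'(s)\le Q(2s)/s=O(s^{\theta-1})$ as $s\downarrow0$. The derivative of $u\mapsto Q(m\rho u^k/\epsilon)$ is thus $O(u^{\theta k-1})$, which tends to zero. This gives (i).

With $s_i=m\rho\,g_i^+(x)^k/\epsilon$ we have $\mu_ig_i=(k\epsilon/m)s_iQ'(s_i)\ge(k\epsilon/m)Q(s_i)$, which gives (ii). Part (iii) follows from (4). ☐

Define the residual
$$R(x)=\min\Big\{\Big\|\lambda_0\nabla f(x)+\sum_{i\in J}\lambda_i\nabla g_i(x)\Big\|+\sum_{i\in J}g_i(x)\Big\}.$$
The minimum is taken over all $J\subset\{i:g_i(x)>0\}$ and all $\lambda\ge0$ with $\lambda_0+\sum_{i\in J}\lambda_i=1$. Normalizing the multipliers in Lemma 1 gives
$$R(x)\le\|\nabla F_{\epsilon,\rho}(x)\|/\mu_0+m\,v(x). \tag{5}$$

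**Definition 1.** A point $z\in X_0$ is *critical* if $R(x_l)\to0$ for some sequence $x_l\to z$. For an integer $N\ge1$, problem $(P)$ has *order at most $N$* at $z\in X_0$ if there is $a>0$ such that
$$R(x)\ge a\|x-z\|^N\quad\text{for all }x\text{ near }z. \tag{6}$$

Critical points satisfy the Fritz John conditions. At other feasible points, (6) holds automatically. Finite order does not imply that Lagrange multipliers exist: the problem $\min\{(x-1)^2:x^N\le0\}$ has order $N$ at its solution, and has no multiplier if $N\ge2$.

We use standard facts on semialgebraic sets [23]: the Tarski–Seidenberg theorem, semialgebraic choice, curve selection, Puiseux expansion and dimension theory. The letter $C$ denotes constants that may change from line to line.

**Lemma 2.** *Suppose that $(P)$ has order at most $N$ at $z\in X_0$. Then, for all $x$ near $z$ and all $\mu\in\mathbb R^m_+$ such that $\mu_i=0$ unless $g_i(x)>0$,*
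$$\sum_i\mu_ig_i(x)\le3\|x-z\|\,\Big\|\sum_i\mu_i\nabla g_i(x)\Big\| .$$

**Proof.** Take $z=0$ and write $r=\|x\|$. We may discard the constraints that are inactive at $0$, and assume $r>0$.

(1) Let $b_i$ be finitely many polynomials with $b_i(0)=0$. We claim that, for small $r$,
$$\sum_i\mu_ib_i(x)\le2r\Big\|\sum_i\mu_i\nabla b_i(x)\Big\|\quad\text{if }\mu\ge0\text{ and }\mu_ib_i(x)\ge0\text{ for all }i. \tag{7}$$
Otherwise, normalize $\sum\mu_i=1$. Curve selection gives a semialgebraic curve $(x(r),\mu(r))$ of counterexamples, with $\|x(r)\|=r$ and with $\mu(r)$ of constant support.

By Puiseux expansion, $\|x'(r)\|\to1$. For $i$ in the support, $b_i(x(r))$ either vanishes identically or has a positive leading coefficient and a leading exponent at least $1$. Hence, for small $r$,
$$\tfrac34\sum_i\mu_ib_i(x(r))\le r\sum_i\mu_i\frac{d}{dr}b_i(x(r))\le\tfrac54\,r\Big\|\sum_i\mu_i\nabla b_i(x(r))\Big\| .$$
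This contradicts the choice of the curve and proves (7).

(2) Put $w=\sum\mu_i\nabla g_i(x)$ and $\Lambda=\sum\mu_ig_i(x)$. Split the support of $\mu$ into the set $J$ where $g_i(x)\le ar^N/(2m)$ and the remaining set $J'$. Then $\|\mu_{J'}\|_1\le2m\Lambda/(ar^N)$.

If $J\ne\emptyset$, apply (6) with $\lambda_0=0$ and $\lambda_J=\mu_J/\|\mu_J\|_1$. This gives
$$\tfrac a2r^N\|\mu_J\|_1\le\Big\|\sum_{i\in J}\mu_i\nabla g_i(x)\Big\|\le\|w\|+C\|\mu_{J'}\|_1 .$$
In all cases,
$$\|\mu\|_1\le Cr^{-2N}(\|w\|+\Lambda). \tag{8}$$

(3) Let $M=2N+2$. Let $b_i$ be $\|x\|^M$ plus the Taylor polynomial of $g_i$ of degree $M$ at $0$. Near $0$ we have $b_i\ge g_i$ and $\|\nabla b_i-\nabla g_i\|\le Cr^{M-1}$. By (7) and (8),
$$\Lambda\le\sum_i\mu_ib_i(x)\le2r\|w\|+Cr^M\|\mu\|_1\le2r\|w\|+Cr^2(\|w\|+\Lambda).$$
For small $r$ it follows that $\Lambda\le3r\|w\|$. ☐

The rate associated with order $N$ is
$$\omega_N(\epsilon,\rho)=\begin{cases}(\epsilon^{\theta-1}/\rho^\theta)^{1/(\theta kN-1)},&kN\le1,\\[2pt] \max\big\{(\epsilon^{\theta-1}/\rho^\theta)^{1/(\theta kN-1)},\ \rho^{-1/(kN-1)}\big\},&kN>1.\end{cases} \tag{9}$$

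**Theorem 1.** *Let $L\ge\varphi^*$, and suppose that $(P)$ has order at most $N$ at every feasible point with $\varphi\le L$. Then the set $Z$ of critical points with $\varphi\le L$ is finite. Moreover, there are $\Delta,\bar\rho,\bar\eta,C>0$ with the following property. If*
$$0<\epsilon\le1,\qquad\rho\ge\bar\rho,\qquad F_{\epsilon,\rho}(x)\le L+\Delta,\qquad\|\nabla F_{\epsilon,\rho}(x)\|\le\eta\le\bar\eta,$$
*then some $z\in Z$ satisfies*
$$\|x-z\|+|f(x)-f(z)|+v(x)^{1/N}+\Pi_{\epsilon,\rho}(x)\le C\big(\omega_N(\epsilon,\rho)+\eta^{1/N}\big). \tag{10}$$
*For $L=\varphi^*$, the hypothesis concerns only optimal solutions, and $Z\subset S$.*

**Proof.** The critical points form a closed set, so $Z$ is compact. By (6), each point of $Z$ is isolated among the critical points. Hence $Z$ is finite.

Around each $z\in Z$ choose an open ball on which (6), Lemma 2 and the bound $v\le1$ hold. Let $U$ be the union of these balls.

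We first show that $x\in U$ when $\Delta$, $\bar\eta$ and $1/\bar\rho$ are small. Otherwise there are $x_l\notin U$, $\epsilon_l\le1$ and $\rho_l\to\infty$ with
$$\limsup_l F_{\epsilon_l,\rho_l}(x_l)\le L,\qquad\nabla F_{\epsilon_l,\rho_l}(x_l)\to0 .$$
By coercivity, a subsequence converges to some $z\notin U$ with $\varphi(z)\le L$. Lemma 1(iii) gives $v(x_l)\to0$, and then (5) gives $R(x_l)\to0$. Thus $z\in Z$, a contradiction.

Now take $\bar\eta\le1$, let $x$ lie in the ball around $z\in Z$, and put $r=\|x-z\|$. The vector $\sum\mu_i\nabla g_i=\nabla F_{\epsilon,\rho}-\nabla\varphi$ is bounded independently of $\epsilon$ and $\rho$. Lemmas 1(ii) and 2 give the first inequality below, and (5) and (6) give the second:
$$\Pi_{\epsilon,\rho}(x)\le Cr,\qquad r^N\le C(\eta+v(x)). \tag{11}$$
Also $|f(x)-f(z)|\le Cr$. If $v(x)\le\eta$, then (10) follows.

Otherwise put $s=v(x)^{1/N}\in(0,1]$, so that $r\le Cs$. By (11) and Lemma 1(iii), $E_{\epsilon,\rho}(s^N)\le C_1s$, where $C_1$ does not depend on $\bar\rho$. Therefore
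$$\rho s^{kN-1}\le C_1\qquad\text{or}\qquad\rho^\theta\epsilon^{1-\theta}s^{\theta kN-1}\le C_1 .$$
Increase $\bar\rho$ so that $\bar\rho>C_1$. The first alternative is then impossible when $kN\le1$. In every case $s\le C\omega_N(\epsilon,\rho)$, and (10) follows. ☐

We next determine which orders occur in generic families. Fix $J\subset I$, and let $y=(y_i)_{i\in J\cup\{0\}}$ be smooth near $0\in\mathbb R^n$, with $y_i(0)=0$ for $i\in J$. Put
$$K_y(r)=\min\Big\{r\Big\|\sum_{i\in J\cup\{0\}}\lambda_i\nabla y_i(h)\Big\|+\sum_{i\in J}|y_i(h)|\ :\ \|h\|=r,\ \|\lambda\|_1=1\Big\}. \tag{12}$$

**Definition 2.** For an integer $\nu\ge1$, the tuple $y$ is *$\nu$-regular* if $\liminf_{r\downarrow0}r^{-\nu}K_y(r)>0$.

Terms of order $\nu+1$ change $K_y$ by $O(r^{\nu+1})$. Thus $\nu$-regularity depends only on the Taylor polynomial of degree $\nu$. It is a semialgebraic condition on that polynomial, and it implies $(\nu+1)$-regularity.

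We need Puiseux's theorem with parameters [24], in the following form. Take finitely many bounded semialgebraic functions $\psi(H,r)$ on $B\times(0,1)$, where $B$ is an open ball. Then there are a smaller ball $B'$ and an integer $e\ge1$ such that, for $H\in B'$ and small $r$, each function either vanishes identically or has the form
$$\psi(H,r)=r^\alpha u(H,r^{1/e}). \tag{13}$$
Here $\alpha\ge0$ is rational, and $u$ is analytic and nowhere zero near $B'\times\{0\}$.

**Lemma 3.** *Let $y$ be a polynomial tuple as above, and let $\mathcal H$ be the space of tuples of homogeneous polynomials of degree $\nu$. Then the set of $H\in\mathcal H$ for which $y+H$ is not $\nu$-regular has empty interior.*

**Proof.** We may assume $y_0(0)=0$. Suppose that the set contains a ball $B$. A semialgebraic function of $r$ has a limit at $0$, so $K_{y+H}(r)=o(r^\nu)$ for each $H\in B$.

Choose semialgebraic minimizers $h(H,r)$ and $\lambda(H,r)$ in (12) for the tuple $y+H$, and put
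$$Y_i(H,r)=(y_i+H_i)(h(H,r)),\qquad G=\sum_{i\in J\cup\{0\}}\lambda_i\nabla(y_i+H_i)(h).$$
Apply (13) to the $Y_i$ and to the coordinates of $h$. Fix $H\in B'$ and let $r\downarrow0$. Then $G=o(r^{\nu-1})$, and $Y_i=o(r^\nu)$ for $i\in J$.

Let $D$ denote either $r\partial_r$ or the derivative $\partial_V$ with respect to $H$ in a fixed direction $V\in\mathcal H$. Formula (13) gives $D\psi=O(|\psi|)$. Consequently,
$$Dh=O(r),\qquad DY_i=o(r^\nu)\quad(i\in J). \tag{14}$$
Since $Y_0\to0$, either $Y_0$ vanishes identically or its exponent $\alpha$ is positive. In the second case $r\partial_rY_0=(\alpha+o(1))Y_0$. In both cases,
$$\partial_VY_0=O(|r\partial_rY_0|). \tag{15}$$

The chain rule gives
$$\sum_{i\in J\cup\{0\}}\lambda_i\,r\partial_rY_i=G\cdot r\partial_rh=o(r^\nu).$$
By (14), $\lambda_0\,r\partial_rY_0=o(r^\nu)$. By (15), also $\lambda_0\,\partial_VY_0=o(r^\nu)$. A second use of the chain rule now yields, for every $V\in\mathcal H$,
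$$\sum_{i\in J\cup\{0\}}\lambda_iV_i(h)=\sum_{i\in J\cup\{0\}}\lambda_i\,\partial_VY_i-G\cdot\partial_Vh=o(r^\nu). \tag{16}$$

The bounded semialgebraic curves $\lambda$ and $h/r$ have limits $\bar\lambda\ne0$ and $\bar u$, with $\|\bar u\|=1$. Take $V_i(h)=\bar\lambda_i(\bar u\cdot h)^\nu$. Then the left side of (16), divided by $r^\nu$, tends to $\sum\bar\lambda_i^2>0$. This is a contradiction. ☐

Let $\Phi(x,t)=(f,g_1,\dots,g_m)(x,t)$ be any $C^\infty$ family of data, with $t\in\mathbb R^p$ and $p\ge0$. Let $\mathcal P$ be the space of polynomial maps $\mathbb R^n\to\mathbb R^{m+1}$ of degree at most $p+2$. For $\pi\in\mathcal P$, let $(P_t^\pi)$ be the problem with data
$$\Phi(x,t)+e^{-\|x\|^2}\pi(x).$$
The perturbation does not depend on $t$. It is bounded, so it preserves coercivity.

**Theorem 2.** *For Lebesgue almost every $\pi\in\mathcal P$ the following hold.*

(i) *For every $t\in\mathbb R^p$, problem $(P^\pi_t)$ has order at most $p+1$ at every feasible point.*

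(ii) *For $1\le N\le p$, the set of $t$ for which $(P^\pi_t)$ fails to have order at most $N$ at some feasible point has Hausdorff dimension at most $p-N$.*

**Proof.** Fix $1\le N\le p+1$. We regard elements $y=(y_0,\dots,y_m)$ of $\mathcal P$ as Taylor polynomials.

(1) *A set of codimension at least $n+N$.* Let $A\subset I$ have $s$ elements. Within the subspace defined by $y_i(0)=0$ for $i\in A$, consider two sets:

- $\Sigma'_A$, where the vectors $\nabla y_i(0)$, $i\in A$, are linearly dependent;
- $\Sigma''_A$, where the vectors $\nabla y_i(0)$, $i\in A\cup\{0\}$, are linearly dependent.

The set $\Sigma'_\emptyset$ is empty. The codimensions of the others in $\mathcal P$ are
$$\operatorname{codim}\Sigma'_A=s+\max\{0,n-s+1\}\ge n+1,\qquad\operatorname{codim}\Sigma''_A=s+\max\{0,n-s\}\ge n .$$

For $J\subset A$, let $B_\nu^J$ be the part of the subspace where $(y_i)_{i\in J\cup\{0\}}$ is not $\nu$-regular. Let $\Sigma$ be either $\Sigma'_A$ or $\Sigma''_A$, and let $2\le\nu\le p+2$. We have $\Sigma\cap B_\nu^J\subset\Sigma\cap B^J_{\nu-1}$, and membership in the larger set depends only on the terms of degree below $\nu$. Once those terms are fixed, Lemma 3 confines the terms of degree $\nu$ to a semialgebraic set of positive codimension. Hence
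$$\operatorname{codim}(\Sigma\cap B^J_\nu)\ge\operatorname{codim}(\Sigma\cap B^J_{\nu-1})+1 .$$
It follows that the semialgebraic set
$$W_N=\bigcup_{J\subset A\subset I}\Big[(\Sigma'_A\cap B_N^J)\cup(\Sigma''_A\cap B^J_{N+1})\Big]$$
has codimension at least $n+N$.

(2) *If the Taylor polynomial of the data at a feasible point $z$ lies outside $W_N$, then the order at $z$ is at most $N$.* Let $A$ be the active set at $z$. For $x$ near $z$, only sets $J\subset A$ enter the definition of $R(x)$. Fix such a $J$. For $\|\lambda\|_1=1$, write $G_\lambda=\lambda_0\nabla f+\sum_{i\in J}\lambda_i\nabla g_i$. It suffices to prove, uniformly in $\lambda$, that
$$\|x-z\|^N\le C\big(\|G_\lambda(x)\|+\|g_J(x)\|_1\big)\quad\text{near }z. \tag{17}$$

If $\nabla f(z)$ and the active gradients together are independent, then $\|G_\lambda\|$ is bounded away from zero near $z$, and (17) holds.

If the active gradients are dependent, the Taylor polynomial lies in $\Sigma'_A$. The tuple $(f,g_J)$, translated to $z$, is then $N$-regular, which implies (17).

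In the remaining case the active gradients are independent and the Taylor polynomial lies in $\Sigma''_A$. The tuple is then $(N+1)$-regular. By the inverse function theorem, there is $x'$ with $g_J(x')=0$ and $\|x-x'\|\le C\|g_J(x)\|_1$. Regularity, applied at $x'$, gives
$$\|x'-z\|^N\le C\|G_\lambda(x')\|\le C\big(\|G_\lambda(x)\|+\|x-x'\|\big).$$
The triangle inequality now gives (17).

(3) *Counting perturbations.* Given $(t,z,y)$, there is exactly one $\pi=\pi(t,z,y)\in\mathcal P$ for which the data of $(P^\pi_t)$ have Taylor polynomial $y$ at $z$. It is the Taylor polynomial of degree $p+2$ at $z$ of
$$x\mapsto e^{\|x\|^2}\big(y(x-z)-\Phi(x,t)\big),$$
so it depends smoothly on $(t,z,y)$.

Put $d=\dim\mathcal P$. By step (2), every pair $(\pi,t)$ for which the order bound $N$ fails lies in
$$\mathcal E=\{(\pi(t,z,y),t):\ t\in\mathbb R^p,\ z\in\mathbb R^n,\ y\in W_N\}.$$
The set $W_N$ is a finite union of manifolds of dimension at most $d-n-N$. Hence $\mathcal E$ has Hausdorff dimension at most $d+p-N$. For $N=p+1$, its projection to $\mathcal P$ is a null set. This proves (i).

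For (ii), let $\mathcal E_\pi$ be the slice of $\mathcal E$ over $\pi$, and let $\mathscr H^\sigma$ denote Hausdorff measure. Eilenberg's inequality [25, 2.10.25] states that
$$\int^*\mathscr H^\sigma(\mathcal E_\pi)\,d\pi\le C\,\mathscr H^{\sigma+d}(\mathcal E).$$
The right side vanishes for every rational $\sigma>p-N$, which proves (ii). ☐

## 3. Algorithm

The algorithm of [7] updates $\epsilon$ and $\rho$ geometrically and starts each subproblem at the previous iterate. We keep these features, allow $\beta=1$, and ask the inner solver only for descent. We omit the stopping test in order to study the infinite sequence. Write $F_j=F_{\epsilon_j,\rho_j}$, $\Pi_j=\Pi_{\epsilon_j,\rho_j}$ and $\omega_j=\omega_N(\epsilon_j,\rho_j)$.

> **Algorithm 1.**
>
> **Step 1.** Choose $x_0\in\mathbb R^n$, $\epsilon_1\in(0,1]$, $\rho_1>0$, $\gamma\in(0,1)$, $\beta\ge1$, $\kappa\in(0,1)$ and positive tolerances $\eta_j\to0$. Set $j=1$.
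>
> **Step 2.** Starting from $u_0=x_{j-1}$, compute finitely many points $u_l$ with
> $$F_j(u_l)-F_j(u_{l+1})\ge\kappa\,\|u_{l+1}-u_l\|\max\{\|\nabla F_j(u_l)\|,\ \|u_{l+1}-u_l\|\}, \tag{18}$$
> ending at a point $x_j$ with $\|\nabla F_j(x_j)\|\le\eta_j$.
>
> **Step 3.** Set $\epsilon_{j+1}=\gamma\epsilon_j$ and $\rho_{j+1}=\beta\rho_j$. Increase $j$ by one and return to Step 2.

**Remark 1.** The gradient method with Armijo backtracking from the unit step satisfies (18). It meets the tolerance in finitely many steps, because $F_j$ is $C^1$ and coercive.

**Theorem 3.** *Assume the hypothesis of Theorem 1, and let $Z$, $\Delta$ and $\bar\rho$ be as there. Suppose that either $\beta>1$, or else $\beta=1$, $kN\le1$ and $\rho_1\ge\bar\rho$.*

(i) *If $L=\varphi^*$, then any global minimizers $x_j^*$ of $F_j$ satisfy*
$$\operatorname{dist}(x_j^*,S)+|f(x_j^*)-f^*|+v(x_j^*)^{1/N}=O(\omega_j).$$

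(ii) *There is an index $j_0$, independent of the iterates, with the following property. If Algorithm 1 gives $F_j(x_j)\le L+\Delta$ for a single $j\ge j_0$, then the whole sequence converges to a point $z\in Z$, and*
$$\|x_j-z\|+|f(x_j)-f(z)|+v(x_j)^{1/N}=O(\omega_j+\eta_j^{1/N}).$$
*For $L=\varphi^*$, the limit is a global solution of $(P)$.*

**Proof.** Under either choice of parameters, $\rho_j\ge\bar\rho$ for large $j$, and $\omega_j\to0$ at a geometric rate.

(i) A global minimizer satisfies $F_j(x_j^*)\le\varphi^*$ and $\nabla F_j(x_j^*)=0$. Apply Theorem 1 with $\eta=0$.

(ii) Put $e_j=\omega_j+\eta_j^{1/N}$. Take $j$ so large that $\rho_j\ge\bar\rho$ and $\eta_j\le\bar\eta$, and suppose that $F_j(x_j)\le L+\Delta$. Theorem 1 gives $z_j\in Z$ with
$$\|x_j-z_j\|+\Pi_j(x_j)\le Ce_j .$$
Lemma 1(iii) shows that $\Pi_{j+1}\le C\Pi_j$. Hence
$$F_{j+1}(x_{j+1})\le F_{j+1}(x_j)\le\varphi(z_j)+C_2e_j, \tag{19}$$
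where $C_2$ does not depend on the iterates.

Choose $j_0$ so that the preceding conditions on $\rho_j$ and $\eta_j$, and the bound $C_2e_j\le\Delta$, hold for all $j\ge j_0$. By induction, once the penalty value is at most $L+\Delta$, it remains so at all later outer and inner iterates. It remains to show that $z_j$ is eventually constant.

We may assume that $Z$ has at least two points. Let $4\delta$ be the least distance between two of them. By Theorem 1, there is $b>0$ such that, for large $j$,
$$F_{j+1}(u)\le L+\Delta\ \text{ and }\ \operatorname{dist}(u,Z)\ge\delta\quad\Longrightarrow\quad\|\nabla F_{j+1}(u)\|\ge b. \tag{20}$$

Suppose that $j$ is large and $z_{j+1}\ne z_j$. The inner iterates start at distance less than $\delta$ from $z_j$ and end at distance greater than $3\delta$ from it. If some step has length at least $\delta$, then (18) gives a decrease of at least $\kappa\delta^2$. Otherwise, the steps that start in the shell $\delta\le\|u-z_j\|\le3\delta$ have total length at least $\delta$. By (18) and (20), they give a decrease of at least $\kappa b\delta$.

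Since $F_{j+1}(x_{j+1})\ge\varphi(z_{j+1})-Ce_{j+1}$, inequality (19) yields
$$\varphi(z_{j+1})\le\varphi(z_j)-\kappa\delta\min\{\delta,b\}+C(e_j+e_{j+1})<\varphi(z_j).$$
Thus every late change of $z_j$ strictly lowers $\varphi(z_j)$. As $Z$ is finite, there are only finitely many changes. The rate now follows from (10). ☐

**Corollary 1.** *Take any $C^\infty$ family with $p$ parameters. For almost every $\pi\in\mathcal P$, every feasible member $(P^\pi_t)$ with a coercive objective has the following properties.*

(i) *Theorems 1 and 3 apply with $N=p+1$ and every $L\ge\varphi^*$.*

(ii) *If $\beta>1$, $\eta_j\le\omega_j^{p+1}$ and the values $F_j(x_j)$ are bounded, then Algorithm 1 converges R-linearly to a Fritz John point.*

(iii) *If $k\le1/(p+1)$, then for all large $\rho$ the global minimizers of (1) are exactly the optimal solutions.*

**Proof.** Part (i) follows from Theorem 2. For (ii), choose $L\ge\varphi^*$ above all the values $F_j(x_j)$.

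For (iii), choose any admissible $Q$ and take $L=\varphi^*$. Lemma 1(iii) and Theorem 1 give
$$\min F_{\bar\rho}\ge\min F_{\epsilon,\bar\rho}\ge\varphi^*-C\omega_{p+1}(\epsilon,\bar\rho).$$
Letting $\epsilon\to0$ shows that $F_{\bar\rho}\ge\varphi^*$. For $\rho>\bar\rho$, every infeasible point therefore has $F_\rho>\varphi^*$, while $F_\rho=\varphi$ on $X_0$. ☐

**Remark 2.** The constants $C$, $\Delta$, $\bar\rho$ and $j_0$ depend on the member of the family. Only the exponents are uniform.

## 4. Examples

The examples below are analyzed exactly. In both, $n=m=1$, $c=0$, and the unperturbed objective is $f(x)=1+(x-1)^2$.

**Example 1.** Let $N=p+1$ and consider the family
$$\min f(x)\quad\text{s.t.}\quad g(x,t)=x^N+\sum_{i=1}^pt_ix^{i-1}\le0 .$$
Add to $f$ and $g$ any $C^\infty$ functions of $(x,t)$ whose derivatives of order at most $N$ are uniformly small. This includes $e^{-x^2}\pi(x)$ for every small $\pi$.

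*Then some member of the perturbed family has a unique solution $z$ and the following property. There is $b>0$ such that, for all $0<\epsilon\le1\le\rho$, every global minimizer $x$ of $F_{\epsilon,\rho}$ satisfies*
$$\min\{|x-z|,\ f^*-f(x),\ v(x)^{1/N}\}\ge b\,\omega_N(\epsilon,\rho). \tag{21}$$

**Proof.** Before perturbation, the map $(x,t)\mapsto(g,\partial_xg,\dots,\partial_x^pg)$ vanishes at the origin and has an invertible Jacobian there. It therefore keeps a zero $(z,t^*)$ with $|z|<1/8$. We work with the member $t^*$.

Taylor's formula gives $g(x)=(x-z)^Nu(x)$ with $1/2\le u\le2$ on $\mathbb R$. The feasible set is $\{z\}$ for even $N$ and $(-\infty,z]$ for odd $N$. Since $f'\le-1$ on $(-\infty,1/4]$, the unique solution is $z$.

By Lemma 1(iii), there is $a>0$ such that
$$F_{\epsilon,\rho}(z+s)\le\varphi^*-as+2^{\theta k}E_{\epsilon,\rho}(s^N)\qquad(0<s\le1/8).$$
Write $\omega=\omega_N(\epsilon,\rho)\le1$, and take $s=\sigma\omega$ with $0<\sigma\le1/8$. If $kN>1$ and $\omega=\rho^{-1/(kN-1)}$, then $E_{\epsilon,\rho}(s^N)\le\sigma^{kN-1}s$. In every other case, $E_{\epsilon,\rho}(s^N)\le\sigma^{\theta kN-1}s$. A small fixed $\sigma$ therefore gives
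$$\varphi(x)\le\min F_{\epsilon,\rho}\le\varphi^*-a\sigma\omega/2 .$$

All minimizers lie in a fixed compact interval, so Lipschitz continuity gives the first two bounds in (21). Finally, $x$ is infeasible, so $v(x)\ge|x-z|^N/2$. This gives the third bound. ☐

Thus the rate for global minimizers in Corollary 1 is attained throughout an open set of families. If $k>1/(p+1)$ and $\rho\ge1$ is fixed, the right side of (21) stays away from zero as $\epsilon\to0$. The threshold $k\le1/(p+1)$ for a fixed penalty parameter is therefore sharp as well. Table 1 lists the first cases for the smoothing (3).

**Table 1.** Sharp error orders for the smoothing (3), with $\tau=\epsilon^2/\rho^3$.

| | $p=0$ | $p=1$ | $p=2$ |
|---|---|---|---|
| $k=1/2$ | $\tau^2$ | $\tau^{1/2}$ | $\max\{\tau^{2/7},\rho^{-2}\}$ |
| $k=2/3$ | $\tau$ | $\max\{\tau^{1/3},\rho^{-3}\}$ | $\max\{\tau^{1/5},\rho^{-1}\}$ |
| $k=1$ | $\tau^{1/2}$ | $\max\{\tau^{1/5},\rho^{-1}\}$ | $\max\{\tau^{1/8},\rho^{-1/2}\}$ |

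**Example 2.** Let $g(x)=e^{-1/x}$ for $x>0$ and $g(x)=0$ for $x\le0$. The unique solution is $0$. For large $\rho$, take $s=k/(2\ln\rho)$. With a fixed $a>0$,
$$F_{\epsilon,\rho}(s)\le\varphi^*-as+\rho e^{-k/s}=\varphi^*-as+1/\rho .$$
Every global minimizer is therefore at distance at least $b/\ln\rho$ from the solution, for some $b>0$. With $\beta>1$, the error is at least a constant times $1/j$. Hence no R-linear rate holds for all $C^\infty$ problems.

## 5. Conclusions

On every feasible coercive member of a generic smooth $p$-parameter family, global minimizers of the smoothed penalty function approach the solution set at the rate (9) with $N=p+1$. This rate is sharp, and a fixed penalty parameter can be guaranteed to work exactly when $k\le1/(p+1)$. On the same problems, one sufficiently late iterate with a nearly optimal penalty value lets warm-started descent replace all further global minimization. The constants are not explicit, and problems of infinite order are not covered.

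## References

1. Zangwill, W.I. Non-linear programming via penalty functions. *Manag. Sci.* **1967**, 13, 344–358.
2. Rubinov, A.M.; Yang, X.Q. *Lagrange-Type Functions in Constrained Non-Convex Optimization*; Kluwer, 2003.
3. Pinar, M.Ç.; Zenios, S.A. On smoothing exact penalty functions for convex constrained optimization. *SIAM J. Optim.* **1994**, 4, 486–511.
4. Yang, X.Q.; Meng, Z.Q.; Huang, X.X.; Pong, G.T.Y. Smoothing nonlinear penalty functions for constrained optimization problems. *Numer. Funct. Anal. Optim.* **2003**, 24, 351–364.
5. Lian, S.; Duan, Y. Smoothing of the lower-order exact penalty function for inequality constrained optimization. *J. Inequal. Appl.* **2016**, 185.
6. Lian, S.; Niu, N. Smoothing approximation to the lower order exact penalty function for inequality constrained optimization. *J. Inequal. Appl.* **2018**, 131.
7. Yang, T.; Binh, N.T.; Thang, T.M.; Hoa, D.T. A new smoothing nonlinear penalty function for constrained optimization. *Math. Comput. Appl.* **2017**, 22, 31.
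8. Liu, B.; Wang, C.; Zhao, W. On the convergence of a smooth penalty algorithm without computing global solutions. *J. Appl. Math.* **2012**, 620949.
9. Royset, J.O. Stability and error analysis for optimization and generalized equations. arXiv:1903.08754.
10. Chen, P.; Shi, X.; Jiang, R.; Wang, J. Penalty-based methods for simple bilevel optimization under Hölderian error bounds. arXiv:2402.02155.
11. Warga, J. A necessary and sufficient condition for a constrained minimum. *SIAM J. Optim.* **1992**, 2, 665–667.
12. Dedieu, J.-P. Penalty functions in subanalytic optimization. *Optimization* **1992**, 26, 27–32.
13. Li, G.; Mordukhovich, B.S.; Pham, T.S. New fractional error bounds for polynomial systems with applications to Hölderian stability in optimization and spectral theory of tensors. *Math. Program.* **2015**, 153, 333–362.
14. Basu, S.; Mohammad-Nezhad, A. Improved effective Łojasiewicz inequality and applications. arXiv:2211.10034.
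15. Spingarn, J.E.; Rockafellar, R.T. The generic nature of optimality conditions in nonlinear programming. *Math. Oper. Res.* **1979**, 4, 425–430.
16. Jongen, H.Th.; Jonker, P.; Twilt, F. Critical sets in parametric optimization. *Math. Program.* **1986**, 34, 333–353.
17. Hamada, N.; Hayano, K.; Teramoto, H. Constraint qualification for generic parameter families of constraints in optimization. Preprint, 2025.
18. Bochnak, J.; Łojasiewicz, S. A converse of the Kuiper–Kuo theorem. In *Proceedings of Liverpool Singularities Symposium I*; Lecture Notes in Mathematics 192; Springer, 1971.
19. Kuo, T.-C. Characterizations of $v$-sufficiency of jets. *Topology* **1972**, 11, 115–131.
20. Thom, R. Local topological properties of differentiable mappings. In *Differential Analysis*; Oxford University Press, 1964.
21. Bochnak, J.; Kuo, T.-C. Rigid and finitely $V$-determined germs of $C^\infty$-mappings. *Canad. J. Math.* **1973**, 25, 727–732.
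22. Absil, P.-A.; Mahony, R.; Andrews, B. Convergence of the iterates of descent methods for analytic cost functions. *SIAM J. Optim.* **2005**, 16, 531–547.
23. Bochnak, J.; Coste, M.; Roy, M.-F. *Real Algebraic Geometry*; Springer, 1998.
24. Pawłucki, W. Le théorème de Puiseux pour une application sous-analytique. *Bull. Polish Acad. Sci. Math.* **1984**, 32, 555–560.
25. Federer, H. *Geometric Measure Theory*; Springer, 1969.
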